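# Dependence of the Newton-ADI Method with Line Search on the Output Weight in Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how the work of the Kleinman–Newton method depends on the output weight $\gamma$ in an algebraic Riccati equation with stable system matrix and nonzero transfer function. The iteration starts at zero and stops at a fixed normalized residual. With exact Lyapunov solves, full steps need at least $\log_2\gamma-O(1)$ iterations. With a line search, the count is bounded independently of $\gamma$ if $CPB\neq0$, where $P$ is the observability Gramian, and in all cases if the first step is suitably scaled. For single-input systems, the unmodified line search needs at most $\log_3\ln\gamma+O(1)$ iterations, and this bound is attained.

We then consider sectorial systems with a mildly regular input matrix, relative degree one, and no imaginary zeros, under the same alternative for the first step. For forcing parameters below an explicit threshold, the inexact method keeps all iterates stabilizing and converges at a rate independent of both $\gamma$ and the state dimension. With explicit shifts, the total number of ADI steps is also bounded independently of $\gamma$.

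## 1 Introduction

We consider the continuous-time algebraic Riccati equation (CARE)

$$\mathcal R(X)=\gamma^2C^TC+A^TX+XA-XBB^TX=0 \tag{1.1}$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times r}$, $C\in\mathbb R^{p\times n}$, and an output weight $\gamma\ge1$. Benner, Heinkenschloss, Saak, and Weichelt [3] solve such equations by an inexact Kleinman–Newton method with a line search and a low-rank ADI inner solver. In their experiments, a large $\gamma$ makes the first Newton step overshoot. Their two 3D examples [3, Tables 3 and 7] give the following counts.

| $\gamma$ | $1$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Newton steps, exact, no line search | 2 / 3 | 4 / 8 | 10 / 16 | 16 / 22 |
| Newton steps, exact, line search | 2 / 3 | 4 / 7 | 6 / 9 | 6 / 9 |
| ADI steps, quadratic forcing, line search | 67 / 73 | 66 / 78 | 58 / 75 | 46 / 72 |

These numbers suggest a question: *does the line search make the work independent of $\gamma$?* The standard theory does not predict this. The general step size estimate [3, (3.10)] guarantees only a first step of order $\gamma^{-2}$. Moreover, after the residual is normalized, the second derivative of the Riccati operator grows like $\gamma^2$.

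Let $A$ be stable, let $C(sI-A)^{-1}B\not\equiv0$, and start from $X^{(0)}=0$. Denote by $N(\gamma,\varepsilon)$ the number of steps needed to reach the normalized residual $\varepsilon$, and by $P$ the observability Gramian of $(C,A)$. We prove the following.

1. With exact solves and full steps, $N\ge\log_2\gamma-c$ (Theorem 7).
2. With exact solves and a line search, $N\le c/\varepsilon$ for all $\gamma$ if $CPB\ne0$. After an explicit change of the first step size, this holds without the condition on $CPB$ (Theorem 8).
3. With exact solves and $r=1$, the unmodified line search gives $N\le\log_3\ln\gamma+c/\varepsilon$. A system of order two attains the leading term (Theorem 9).
4. For the sectorial systems of Assumption 10, sufficiently accurate inexact solves with quadratic forcing give $N\le c+\log_2\log_2(1/\varepsilon)$. Here $c$ depends on neither $\gamma$, $n$, nor $\|A\|$ (Theorem 13). With explicit shifts, the total number of ADI steps has a bound that is independent of $\gamma$ and almost logarithmic in $\|A\|$ (Theorem 16).

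The convergence theorems of Kleinman [9], of Benner and Byers [2] for exact line search, and of Feitzinger et al. [7] for inexact steps concern one fixed equation. That a line search can repair a disastrous first step was already observed in [2]. The theorems for the inexact method with line search, [3, Thm. 10] and [4, Thm. 6], assume stabilizing iterates and step sizes bounded away from zero. In Theorem 13 both properties are conclusions. Burns et al. [6] establish mesh independence for full steps and a fixed cost functional. For singularly perturbed equations, Mukaidani et al. [10] apply the Newton–Kantorovich theorem, which requires an accurate initial guess. We are not aware of an earlier iteration bound from $X^{(0)}=0$ that is uniform in the weight.

Our main tool is Kalman's return difference identity [8]. It turns the iteration into Newton's method for a spectral factorization, a viewpoint related to Wilson [12] and to the recent work of Reis [11]. The additional idea is that a first step of length $1/\gamma$ creates a frequency domain lower bound of the right order in $\gamma$, and that all later steps preserve this bound by convexity.

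Section 2 scales the equation and collects the identities we need. Section 3 describes the method. Sections 4 and 5 treat exact and inexact Lyapunov solves, and Section 6 counts the ADI steps.

**Notation.** We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, ${}^*$ for the conjugate transpose, and $\succeq$ for the semi-definite order. A matrix is stable if its eigenvalues have negative real parts. Unless stated otherwise, $s=i\omega$ ranges over the imaginary axis, and integrals in $\omega$ extend over $\mathbb R$. Throughout, $0<\varepsilon\le1/2$. The letter $c$ denotes positive constants that may change from line to line and never depend on $\gamma$, $\varepsilon$, or the iteration index, except through a parameter that is explicitly named.

## 2 The Weighted Riccati Equation

The following assumption is in force throughout.

**Assumption 1** *The matrix $A$ is stable and $C(sI-A)^{-1}B$ does not vanish identically.*

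For stable $F_1,F_2$, Parseval's identity shows that the solution of $F_1^TY+YF_2=-V$ is

$$Y=\frac1{2\pi}\int (sI-F_1)^{-*}\,V\,(sI-F_2)^{-1}\,d\omega. \tag{2.1}$$

Let $Q=C^TC$, let $P$ solve $A^TP+PA=-Q$, and put

$$T(s)=(sI-A)^{-1},\qquad G=\gamma TB,\qquad Z=B^TPTB.$$

Since $Q=(sI-A)^*P+P(sI-A)$, we have

$$Z+Z^*=B^TT^*QTB. \tag{2.2}$$

Moreover, $sZ(s)\to B^TPB$ as $s\to\infty$. This limit is nonzero by (2.1) and Assumption 1.

Substituting $X=\gamma^2Y$ gives $\mathcal R(X)=\gamma^2R(Y)$ with

$$R(Y)=Q+A^TY+YA-\gamma^2YBB^TY.$$

With a real symmetric matrix $Y_k$ we associate

$$K_k=\gamma Y_kB,\qquad A_k=A-\gamma BK_k^T,\qquad R_k=R(Y_k),$$

$$Q_k=Q-R_k=K_kK_k^T-A^TY_k-Y_kA, \tag{2.3}$$

and the rational matrices

$$W_k=I+K_k^TG,\qquad T_k=(sI-A_k)^{-1},\qquad H_k=\gamma T_kB.$$

Thus $A_k$ is the closed-loop matrix and $W_k$ is the return difference. We have $\det W_k=\det(sI-A_k)/\det(sI-A)$. At every complex point where $T$ exists and $W_k$ is invertible,

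$$H_k=GW_k^{-1},\qquad T_k=(I-H_kK_k^T)T. \tag{2.4}$$

The first identity of the next lemma is that of Kalman [8].

**Lemma 2** *On the imaginary axis,*

$$W_k^*W_k=I+G^*Q_kG, \tag{2.5}$$

$$W_k^*K_k^TT=G^*(Q_kT-Y_k). \tag{2.6}$$

*Proof.* By (2.3), $Q_k-K_kK_k^T=(sI-A)^*Y_k+Y_k(sI-A)$. Multiplying by $G^*$ on the left and by $T$ on the right gives (2.6). Multiplying (2.6) by $\gamma B$ on the right and adding $W_k^*$ gives (2.5). □

**Remark 3** Suppose that $A$ is unstable and that $X^{(0)}$ is a stabilizing solution for a fixed weight $\gamma_0\ge0$. Then $X-X^{(0)}$ satisfies (1.1) with the stable matrix $A-BB^TX^{(0)}$ and the weight $(\gamma^2-\gamma_0^2)^{1/2}$. Our results can be applied to this equation.

## 3 The Kleinman–Newton Method with Line Search

This section restates the method of [3] in the scaled variables and derives two basic properties.

### 3.1 Formulation of the Method

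Let $Y_0=0$ and $0\le\eta_k\le\bar\eta<1$. Step $k$ computes a symmetric $S_k$ with

$$A_k^TS_k+S_kA_k=-R_k+L_k,\qquad \|L_k\|_F\le\eta_k\|R_k\|_F, \tag{3.1}$$

and sets $Y_{k+1}=Y_k+\lambda_kS_k$ with $\lambda_k\in(0,1]$. Equivalently, $\widetilde Y_{k+1}=Y_k+S_k$ satisfies

$$A_k^T\widetilde Y_{k+1}+\widetilde Y_{k+1}A_k=-Q-K_kK_k^T+L_k.$$

With $D_k=\gamma S_kB$, expansion of the quadratic map $R$ gives

$$R(Y_k+\lambda S_k)=(1-\lambda)R_k+\lambda L_k-\lambda^2D_kD_k^T, \tag{3.2}$$

$$Q_{k+1}=(1-\lambda_k)Q_k+\lambda_k(Q-L_k)+\lambda_k^2D_kD_k^T,\qquad Q_0=0. \tag{3.3}$$

The unscaled iterates are $X^{(k)}=\gamma^2Y_k$. We define

$$\rho_k=\frac{\|R_k\|_F}{\|Q\|_F}=\frac{\|\mathcal R(X^{(k)})\|_F}{\|\mathcal R(0)\|_F},\qquad N(\gamma,\varepsilon)=\inf\{k:\rho_k\le\varepsilon\}.$$

The iteration ends if $R_k=0$.

**Lemma 4** *Let $A_k$ be stable, and let $G^*Q_kG\succeq0$ and $G^*(Q-L_k)G\succeq0$ on the imaginary axis. Then $A_{k+1}$ is stable and $G^*Q_{k+1}G\succeq0$.*

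*Proof.* The inequality follows from (3.3), also when $\lambda_k$ is replaced by any $\lambda\in[0,1]$. By (2.5), the return difference of $Y_k+\lambda S_k$ is nonsingular on the axis. Hence no closed-loop eigenvalue meets the axis as $\lambda$ increases from $0$ to $\lambda_k$. □

### 3.2 Line Search

Fix $\alpha\in(0,1-\bar\eta)$. The sufficient decrease condition is

$$\|R(Y_k+\lambda S_k)\|_F\le(1-\alpha\lambda)\|R_k\|_F. \tag{3.4}$$

As in [3, Alg. 3], the *line search* takes $\lambda_k=1$ if this value satisfies (3.4). Otherwise it uses one of two rules.

- The Armijo rule takes the largest of $\beta,\beta^2,\dots$ that satisfies (3.4), where $\beta\in(0,1)$.
- The exact line search minimizes the left side of (3.4) over $[0,1]$. For this rule we assume $\alpha\le(1-\bar\eta)/2$ and put $\beta=1/16$.

**Lemma 5** *The step size of the line search satisfies (3.4). If (3.4) holds on an interval $(0,\bar\lambda]\subset(0,1]$, then $\lambda_k\ge\beta\bar\lambda$. In particular,*

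$$\lambda_k\ge\beta\min\Big\{1,\;(1-\alpha-\bar\eta)\frac{\|R_k\|_F}{\|D_k\|_F^2}\Big\}, \tag{3.5}$$

*with $\lambda_k=1$ if the minimum equals one. If $D_0\neq0$, then*

$$\lambda_0\ge\beta\min\Big\{\frac12,\;\frac{\|CD_0\|_F}{\|D_0\|_F^2}\Big\}. \tag{3.6}$$

*Proof.* The first two claims are clear for the Armijo rule. For the exact line search, let $F(\lambda)$ be the matrix (3.2) and $f=\|F\|_F^2$. Since $f'(0)<0$, we have $\lambda_k>0$ and $f'(\lambda_k)\le0$. Take the inner product of

$$\lambda F'(\lambda)=2F(\lambda)-(2-\lambda)R_k-\lambda L_k$$

with $F(\lambda)$ at $\lambda=\lambda_k$. This gives $2\|F(\lambda_k)\|_F\le(2-\lambda_k+\lambda_k\bar\eta)\|R_k\|_F$, and hence (3.4).

On $[0,\bar\lambda]$, the quartic $f$ takes values in an interval of length $\delta=f(0)-f(\lambda_k)>0$. Markov's inequality for polynomials gives $|f'|\le16\delta/\bar\lambda$ there. If $\lambda_k\le\bar\lambda$, then $\delta\le16\delta\lambda_k/\bar\lambda$, which proves the second claim.

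The bound (3.5) follows from the triangle inequality in (3.2), as in [3, (3.10)]. For $k=0$ we have

$$\|(1-\lambda)Q-\lambda^2D_0D_0^T\|_F^2\le(1-\lambda)^2\|Q\|_F^2-2(1-\lambda)\lambda^2\|CD_0\|_F^2+\lambda^4\|D_0\|_F^4.$$

If $\lambda$ does not exceed the minimum in (3.6), the last two terms have a nonpositive sum. Adding $\lambda L_0$ increases the norm by at most $\lambda\bar\eta\|Q\|_F$, so (3.4) holds. □

We also consider the *scaled start*

$$\lambda_0=\min\{1,\;\|Q\|_F^{1/2}/\|D_0\|_F\}, \tag{3.7}$$

followed by the line search for $k\ge1$. It may increase the residual once, but (3.2) gives $\rho_1\le2$. With either start, the line search therefore guarantees

$$\rho_k\le2,\qquad\|Q_k\|_F\le3\|Q\|_F\qquad\text{for all }k. \tag{3.8}$$

## 4 Exact Lyapunov Solves

In this section $\bar\eta=0$, and constants may depend on $A,B,C,\alpha,\beta$. Put $\tau_k=1-\prod_{j<k}(1-\lambda_j)$.

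The next lemma collects monotonicity properties that are known in closely related forms. See [5] for the decrease of the cost under damping, and [11] for the factor $1/2$ in the case of full steps.

**Lemma 6** *For arbitrary step sizes in $(0,1]$, all $A_k$ are stable and*

$$Q_k\succeq\tau_kQ,\qquad0\preceq\widetilde Y_{k+1}\preceq P,\qquad0\preceq Y_k\preceq\tau_kP. \tag{4.1}$$

*On the imaginary axis, for all $u\in\mathbb C^r$,*

$$G^*Q_1G\succeq\lambda_0^2\gamma^4Z^*Z,\qquad |W_{k+1}u|\ge(1-\lambda_k/2)|W_ku|. \tag{4.2}$$

*Proof.* Equation (3.3) gives $Q_k\succeq\tau_kQ$, and Lemma 4 gives stability. Hence $\widetilde Y_{k+1}\succeq0$. From $K_{k+1}=K_k+\lambda_kD_k$ and $\gamma\widetilde Y_{k+1}B=K_k+D_k$ we obtain

$$A_{k+1}^T\widetilde Y_{k+1}+\widetilde Y_{k+1}A_{k+1}+Q+K_{k+1}K_{k+1}^T=-\lambda_k(2-\lambda_k)D_kD_k^T\preceq0.$$

Thus $\widetilde Y_{k+2}\preceq\widetilde Y_{k+1}\preceq\dots\preceq\widetilde Y_1=P$. The bounds on $Y_k$ follow by induction.

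The first inequality in (4.2) follows from (3.3) and $D_0^TG=\gamma^2Z$. For the second, write (2.5) for $Y_k+\lambda S_k$ and compare the terms linear in $\lambda$:

$$W_k^*D_k^TG+G^*D_kW_k=G^*R_kG=I+G^*QG-W_k^*W_k\succeq-W_k^*W_k.$$

Since $W_{k+1}=W_k+\lambda_kD_k^TG$, we get $\operatorname{Re}(u^*W_k^*W_{k+1}u)\ge(1-\lambda_k/2)|W_ku|^2$. The Cauchy–Schwarz inequality completes the proof. □

### 4.1 Full Steps

**Theorem 7** *With exact solves and $\lambda_k=1$ for all $k$, we have $N(\gamma,\varepsilon)\ge\log_2\gamma-c$.*

*Proof.* Fix $s$ and $u$ with $Z(s)u\ne0$, and let $N=N(\gamma,\varepsilon)\ge1$ be finite. By (2.5) and (4.2), $|W_Nu|\ge2^{1-N}\gamma^2|Zu|$. Since $\rho_N\le1$, equation (2.5) also gives $|W_Nu|\le c\gamma$. Hence $2^N\ge\gamma/c$. □

### 4.2 A Bound Independent of the Weight

We use two classical facts.

**(F1)** A real rational matrix is positive real if it is analytic with positive semi-definite Hermitian part in $\operatorname{Re}s>0$. If such a matrix is not identically singular, its inverse is positive real. The poles of a positive real matrix on the imaginary axis and at infinity are simple and have Hermitian residues [1, Sec. 2.7]. The corresponding terms are skew-Hermitian on the axis, so the Hermitian part is bounded there.

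**(F2)** If $g(t)$ is the impulse response of a stable, strictly proper system with $n$ states and transfer function $\hat g$, then

$$\int_0^\infty\|g(t)\|\,dt\le2n\sup_\omega\|\hat g(i\omega)\|.$$

Indeed, the integral is at most twice the sum of the Hankel singular values, and each of these is at most the supremum [13, Thm. 4.5].

**Theorem 8** *Use exact solves and the line search. Assume that $CPB\ne0$ or that the scaled start is used. Then $\rho_k\le c/k$ for all $k\ge1$ and $\gamma\ge1$. In particular, $N(\gamma,\varepsilon)\le c/\varepsilon$.*

*Proof.* Since $D_0=\gamma PB\neq0$, either (3.6) or (3.7) gives $\gamma\lambda_0\ge1/c$.

We first show that

$$Z+Z^*\preceq c\,Z^*Z\quad\text{on the imaginary axis}. \tag{4.3}$$

Let the columns of $U$ be an orthonormal basis of $(\ker PB)^\perp$. The unobservable subspace $\ker P$ is invariant under $A$, so $Z=UZ_0U^T$ with $Z_0=U^TZU$. By (2.2) and the minimum principle, $Z_0$ is positive real. It is not identically singular, because $sZ_0(s)\to U^TB^TPBU\succ0$. By (F1), $Z_0^{-1}+Z_0^{-*}\preceq cI$ at all but finitely many points of the axis. Multiplication by $Z_0^*$ and $Z_0$, together with continuity, proves (4.3).

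By (4.2), (4.3), and (2.2), there is an $m\in(0,1]$, independent of $\gamma$, such that

$$G^*Q_kG\succeq m\,G^*QG \tag{4.4}$$

for $k=1$. The recursion (3.3) preserves (4.4), so it holds for all $k\ge1$. From (2.4) and (2.5) we conclude that

$$\|CH_k\|\le m^{-1/2},\qquad\|Q_k^{1/2}H_k\|\le1\qquad(k\ge1).$$

For $F\in\{C,Q_k^{1/2}\}$, put $g_F(t)=\gamma Fe^{A_kt}B$. By (F2), $\int_0^\infty\|g_F\|\,dt\le c$. Equations (2.3), (3.8), and (4.1) give $\|F\|\le c$ and $\|K_k\|\le c$. The variation of constants formula

$$Fe^{A_kt}=Fe^{At}-\int_0^tg_F(t-t')K_k^Te^{At'}\,dt'$$

then shows that $\sup_{t\ge0}\|Fe^{A_kt}\|\le c$. Since

$$D_k^T=\int_0^\infty(\gamma e^{A_kt}B)^T(C^TC-Q_k)e^{A_kt}\,dt,$$

we obtain $\|D_k\|_F\le c$ for $k\ge1$.

Now (3.5) gives $\lambda_k\ge\rho_k/c$. By (3.4), $1/\rho_{k+1}\ge1/\rho_k+1/c$ for $k\ge1$, which proves the claim. □

The condition $CPB\ne0$ holds for generic data. It also holds whenever $C$ is a multiple of $B^T$, because $B^TPB\ne0$.

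### 4.3 The Exceptional Case

If $CPB=0$, the requirement that the residual decrease can itself cause a dependence on $\gamma$. For a single input we determine its worst-case size.

**Theorem 9** *Use exact solves, and let $\gamma\ge3$.*

*(i) If $r=1$, the line search without scaled start satisfies $N(\gamma,\varepsilon)\le\log_3\ln\gamma+c/\varepsilon$.*

*(ii) Let*

$$A=\begin{bmatrix}-1&0\\-2&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}.$$

*Every choice of step sizes in $(0,1]$ that keeps $\rho_k\le1$ for all $k$ has $N(\gamma,1/2)\ge\log_3\ln\gamma-1$.*

*Proof.* (i) Put $q_k=\operatorname{tr}Q_k$. We first prove

$$q_k|D_k|^2\le c. \tag{4.5}$$

This is trivial for $k=0$, so let $k\ge1$. Equation (3.1) reads

$$K_kD_k^T+D_kK_k^T=A^TS_k+S_kA+R_k.$$

The Frobenius norm of the left side is at least $|K_k||D_k|$. The right side is bounded by (3.8) and (4.1). Hence $|K_k||D_k|\le c$.

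At a fixed $s$ with $CT(s)B\ne0$, equations (2.5) and (4.1) give

$$1+c\gamma|K_k|\ge|W_k|\ge(1+\gamma^2\tau_k/c)^{1/2}.$$

By (3.5), $\gamma^2\tau_k\ge\gamma^2\lambda_0\ge1/c$. It follows that $\tau_k\le c|K_k|^2$. Taking traces in (2.3) gives $q_k\le|K_k|^2+c\tau_k\le c|K_k|^2$, which proves (4.5).

Let $q_*=\|Q\|_F/2$ and suppose $q_k\le q_*$. Then $\|R_k\|_F\ge q_*$. Since $-D_k^TR_kD_k\le q_k|D_k|^2\le c$, equation (3.2) gives

$$\|R(Y_k+\lambda S_k)\|_F^2\le(1-\lambda)^2\|R_k\|_F^2+c\lambda^2+\lambda^4|D_k|^4.$$

For $\lambda\le1/2$ we have $(1-\alpha\lambda)^2-(1-\lambda)^2\ge(1-\alpha)\lambda$. Lemma 5 therefore yields $\lambda_k\ge\min\{1,|D_k|^{-4/3}\}/c$. By (3.3),

$$q_{k+1}\ge\lambda_k\operatorname{tr}Q+\lambda_k^2|D_k|^2\ge\min\{1,|D_k|^{-2/3}\}/c.$$

For $k=0$ this gives $q_1\ge\gamma^{-2/3}/c$. For $k\ge1$, together with (4.5), it gives $q_{k+1}\ge q_k^{1/3}/c$. If instead $q_k\ge q_*$, then (3.3) gives $q_{k+1}\ge q_*$.

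Consequently, $x_k=\max\{0,\ln(q_*/q_k)\}$ satisfies $x_1\le c+\ln\gamma$ and $x_{k+1}\le c+x_k/3$. For $k\ge1+\log_3\ln\gamma$ we obtain $q_k\ge1/c$, and thus $|D_k|\le c$. The last paragraph of the proof of Theorem 8 applies from this index on.

(ii) Let $e_1=(1,0)^T$ and $v=(1,-1)^T$. For $Y=y\,e_1e_1^T+\frac\tau2vv^T$ and $w=\gamma y+\gamma^{-1}$, direct calculation gives

$$\gamma YB=(w-\gamma^{-1})e_1,\qquad R(Y)=\operatorname{diag}(\tau+\gamma^{-2}-w^2,\;1-\tau).$$

The Jacobian of the two diagonal entries with respect to $(w,\tau)$ is nonsingular for $w>0$. The Newton step is unique, so the iterates stay in this family. They obey $w_0=1/\gamma$, $\tau_0=0$, and

$$\tau_{k+1}=\tau_k+\lambda_k(1-\tau_k),\qquad\Delta_k:=w_{k+1}-w_k=\lambda_k\frac{1+\gamma^{-2}-w_k^2}{2w_k}.$$

Equation (3.3) shows that $Q_k\succeq0$ and $(Q_{k+1})_{11}\ge\Delta_k^2$. In particular, $\tau_k\le w_k^2$.

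Suppose $w_k\le1/2$. Then $\rho_k\ge1-\tau_k\ge3/4$ and $0<\lambda_k\le\frac83w_k\Delta_k$. The condition $\rho_{k+1}\le1$ implies

$$\Delta_k^4\le1-(1-\tau_{k+1})^2\le2\tau_{k+1}\le2w_k^2+\tfrac{16}3w_k\Delta_k.$$

Either $\Delta_k\le w_k$ or $\Delta_k^3\le8w_k$. In both cases $w_{k+1}\le3w_k^{1/3}$.

If $N(\gamma,1/2)$ is finite, there is a first index $j\le N(\gamma,1/2)$ with $w_j>1/2$. By induction, $w_j\le3^{3/2}\gamma^{-3^{-j}}$. Hence $3^{-j}\ln\gamma<\ln(2\cdot3^{3/2})<3$. □

## 5 Inexact Lyapunov Solves

The constants of Section 4 depend on $n$ and $\|A\|$. We now remove this dependence and admit Lyapunov residuals of arbitrary sign.

### 5.1 A Class of Sectorial Systems

**Assumption 10** *There are $M\ge1$ and $\nu\in(0,1]$ such that the following hold on the imaginary axis.*

*(a) $\|B\|_F,\|C\|_F\le M$, and*

$$\|T(s)\|\le\frac M{|s+1|},\qquad\|T(s)AB\|\le\frac M{|s+1|^\nu}.$$

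*(b) Either $\|CPB\|_F\ge1/M$, or the scaled start is used.*

*(c) $|CT(s)Bu|\ge|u|/(M|s+1|)$ for all $u\in\mathbb C^r$.*

From here on, constants depend only on $M,\nu,r,\alpha,\beta,\bar\eta$, unless stated otherwise.

A single system always satisfies (a) for some $M$. It satisfies (c) for some $M$ exactly when $CB$ and all $CT(i\omega)B$ have full column rank. The purpose of the formulation is that one $M$ can serve a whole family of discretizations.

**Remark 11** Suppose that $-\operatorname{Re}v^*Av\ge\mu(|v|^2+|\operatorname{Im}v^*Av|)$ for all $v$, with $\mu>0$. Then

$$|s+1||v|^2\le(1+1/\mu)\,|v^*(sI-A)v|, \tag{5.1}$$

which gives the resolvent bound in (a). This covers conforming finite element discretizations of coercive second-order Dirichlet problems, written in an $L^2$-orthonormal basis.

In that setting, the energy estimate bounds $|TAw|$ by a multiple of $|s+1|^{-1/2}\|w\|_{H^1}$, and $\|TA\|$ is bounded. Suppose the meshes are quasi-uniform and the columns of $B$ are $L^2$ projections of indicator functions of boxes. Interpolation then gives the last bound in (a) for any $\nu<1/4$.

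If, in addition, $C=B^T$ and $B^TB\succeq\mu I$, then (b) and (c) hold after enlarging $M$. Indeed, $|s+1||TBu|$ is bounded below by a multiple of $|u|$. This follows from $sTB=B+TAB$ for large $|s|$, and then from the resolvent identity for the remaining $s$. Inserting $v=TBu$ into (5.1) gives (c), and (2.1) bounds $CPB=B^TPB$ from below.

### 5.2 Closed-Loop Estimates

The next lemma is the central estimate. Although $D_k=\gamma S_kB$ contains the factor $\gamma$, a lower bound on the return difference makes it no larger than a fixed multiple of the residual.

**Lemma 12** *Let Assumption 10(a) hold. Suppose that $A_k$ is stable, that $\rho_k\le2$, and that for some $h\ge1$*

$$\|W_k(s)^{-1}\|\le\min\{1,\;h|s+1|/\gamma\}\quad\text{on the imaginary axis}. \tag{5.2}$$

*Then, with constants that also depend on $h$,*

$$\|K_k\|_F\le c,\qquad\|T_k(s)\|\le\frac c{|s+1|}\quad(\operatorname{Re}s\ge0), \tag{5.3}$$

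*and every step satisfying (3.1) obeys*

$$\|S_k\|+\|D_k\|_F\le c\|R_k\|_F. \tag{5.4}$$

*If $\gamma\ge4h$, then $\Sigma_k:=B^TK_k\succeq I/(20h)$.*

*Proof.* By (2.4) and (5.2), $\|H_k\|\le M^2h$ on the axis. Also $\|Q_k\|_F\le3M^2$. Equation (2.3) can be written in the two forms

$$A_k^TY_k+Y_kA_k=-Q_k-K_kK_k^T,\qquad A_k^TY_k+Y_kA=-Q_k. \tag{5.5}$$

*Step 1: the matrix $\Sigma_k$.* The matrix $\Sigma_k=\gamma B^TY_kB$ is symmetric. The first form in (5.5), together with (2.1) and (2.5), gives

$$\Sigma_k\succeq\frac1{2\pi\gamma}\int H_k^*Q_kH_k\,d\omega=\frac1{2\pi\gamma}\int(I-W_k^{-*}W_k^{-1})\,d\omega.$$

The integrand is positive semi-definite by (5.2). If $\gamma\ge4h$, it is at least $\frac34I$ for $|\omega|\le\gamma/(4h)$. In that case $\Sigma_k\succeq3I/(16\pi h)\succeq I/(20h)$. For every $\gamma$, each eigenvalue $\sigma$ of $\Sigma_k$ therefore satisfies

$$\sigma\ge0,\qquad\frac\gamma{1+\gamma\sigma}\le20h. \tag{5.6}$$

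*Step 2: the feedback.* Let $\Sigma_ku=\sigma u$ with $|u|=1$. Multiplying (2.3) by $\gamma Bu$ gives

$$(\gamma\sigma I-A^T)K_ku=\gamma(Q_kB+Y_kAB)u.$$

By the maximum principle, the bound on $(s+1)T(s)$ extends to $\operatorname{Re}s\ge0$. Using (5.6) and an orthonormal eigenbasis of $\Sigma_k$, we obtain

$$\|K_k\|_F\le c(1+\|Y_kAB\|). \tag{5.7}$$

To estimate the right side, let $|x|=1$. By (2.6),

$$K_k^TTx+H_k^*Y_kx=H_k^*Q_kTx.$$

The two terms on the left are Fourier transforms of functions supported on $t\ge0$ and $t\le0$, respectively. They are orthogonal in $L^2$, so

$$\int|K_k^TTx|^2\,d\omega\le\int|H_k^*Q_kTx|^2\,d\omega\le c. \tag{5.8}$$

The second form in (5.5), together with (2.1) and (2.4), gives

$$|x^*Y_kAB|\le c\int\big(|Tx|+|K_k^TTx|\big)\,|s+1|^{-\nu}\,d\omega.$$

Let $\omega_0\ge1$. For $|\omega|\le\omega_0$ use (5.8) and the Cauchy–Schwarz inequality. For $|\omega|>\omega_0$ use $|K_k^TTx|\le M\|K_k\|_F/|s+1|$. The result is

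$$\|Y_kAB\|\le c\big(\omega_0^{1/2}+\omega_0^{-\nu}\|K_k\|_F\big),$$

with $c$ independent of $\omega_0$. Insert this into (5.7) and choose $\omega_0$ so that the coefficient of $\|K_k\|_F$ is at most $1/2$. This proves $\|K_k\|_F\le c$. Equation (2.4) and the maximum principle now give (5.3).

*Step 3: the Newton step.* Equation (2.4) also gives $\|T_kAB\|\le c|s+1|^{-\nu}$ on the axis. Since $S_k=\frac1{2\pi}\int T_k^*(R_k-L_k)T_k\,d\omega$, we obtain

$$\|S_k\|+\|S_kAB\|\le c\|R_k\|_F.$$

Multiply (3.1) by $\gamma Bu$, with $u$ as in Step 2, and use $S_kA_kB=S_kAB-D_k\Sigma_k$. This gives

$$(\gamma\sigma I-A_k^T)D_ku=\gamma\big((R_k-L_k)B+S_kAB\big)u.$$

By (5.3) and (5.6), $|D_ku|\le c\|R_k\|_F$. Summation over the eigenbasis proves (5.4). □

### 5.3 Convergence

**Theorem 13** *Let Assumption 10 hold, let $\bar\eta\le1/(4M^8)$, and use the line search. For every $\gamma\ge1$ and all steps satisfying (3.1), the following hold.*

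*(i) All $A_k$ are stable, and $\lambda_k\ge1/c$ for $k\ge1$.*

*(ii) For $k\ge c$ we have $\lambda_k=1$ and $\rho_{k+1}\le\eta_k\rho_k+c\rho_k^2$.*

*(iii) The iterates converge to the stabilizing solution $X^{(*)}$ of (1.1), and*

$$\|(X^{(k)}-X^{(*)})B\|_F\le c\,\rho_k\,\|X^{(*)}B\|_F.$$

*In particular, if $\eta_k\le\min\{\bar\eta,\rho_k\}$, then*

$$N(\gamma,\varepsilon)\le c+\log_2\log_2(1/\varepsilon).$$

*The constants are independent of $\gamma$, $n$, and $\|A\|$.*

*Proof.* By (3.8), $\|L_k\|_F\le2M^2\bar\eta\le1/(2M^6)$. Assumption 10(a) and (c) thus give

$$G^*(Q-L_k)G\succeq\frac{\gamma^2}{2M^2|s+1|^2}\,I. \tag{5.9}$$

By Lemma 4, all $A_k$ are stable. The same assumptions give $M^{-6}\le\|Q\|_F\le M^2$.

Consider the first step. By (2.1), $\|\widetilde Y_1\|\le c$ and $\|\widetilde Y_1-P\|\le1/(4M^4)$. Hence $\|CPB\|_F\ge1/M$ implies $\|C\widetilde Y_1B\|_F\ge1/(2M)$. Since $D_0=\gamma\widetilde Y_1B$, either (3.6) or (3.7) gives $\gamma\lambda_0\ge1/c$.

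Put $\widetilde Z=B^T\widetilde Y_1TB$. As in (2.2), and by (5.9) and (2.1),

$$\widetilde Z+\widetilde Z^*=B^TT^*(Q-L_0)TB\succeq\frac I{2M^2|s+1|^2},\qquad B^T\widetilde Y_1B\succeq\frac I{4M^2}.$$

Moreover,

$$\|s\widetilde Z-B^T\widetilde Y_1B\|=\|B^T\widetilde Y_1TAB\|\le c|s+1|^{-\nu}.$$

Use the last two estimates for $|s|$ above a suitable constant, and the first estimate below it. This shows that $|\widetilde Zu|\ge|u|/(c|s+1|)$ on the whole axis.

By (3.3) and (5.9), $G^*Q_1G\succeq\lambda_0^2\gamma^4\widetilde Z^*\widetilde Z$. Hence there is a constant $h\ge\sqrt2M$ such that

$$G^*Q_kG\succeq\frac{\gamma^2}{h^2|s+1|^2}\,I \tag{5.10}$$

for $k=1$. By (3.3) and (5.9), this inequality passes from $k$ to $k+1$ with the same $h$. By (2.5), it implies (5.2). Lemma 12 therefore applies to every $k\ge1$ with fixed constants.

Equations (3.5) and (5.4) give $\lambda_k\ge\beta\min\{1,1/(c\rho_k)\}$. This proves (i) and shows that $\rho_{k+1}\le(1-1/c)\rho_k$ for $k\ge1$. After a bounded number of steps, the minimum in (3.5) equals one. Then (ii) follows from (3.2) and (5.4). If $\eta_k\le\rho_k$, then $c\rho_{k+1}\le(c\rho_k)^2$ and $c\rho_k\le1/2$ from a bounded index on. This gives the bound on $N$.

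Finally, (5.4) and the geometric decay show that $Y_k$ converges to a zero $Y_*$ of $R$. They also give $\|K_k-K_*\|_F\le c\rho_k$ for $k\ge1$, where $K_*=\gamma Y_*B$. The resolvent bound (5.3) passes to the limit, so this solution is stabilizing. At $s=0$, equations (2.5) and (5.10) give

$$1+\gamma M^2\|K_*\|\ge(1+\gamma^2/h^2)^{1/2}.$$

Thus $\|K_*\|_F\ge1/c$, which proves (iii) for $k\ge1$. The case $k=0$ is trivial. □

Assumption 10(c) fails when $CB=0$, as happens for separated control and observation regions. For exact solves and a fixed tolerance, it can be replaced by a condition that does not involve $CB$.

**Theorem 14** *Let Assumption 10(a) and (b) hold, and let $|Z(s)u|\ge|u|/(M|s+1|)$ on the imaginary axis for all $u$. With exact solves and the line search, $N(\gamma,\varepsilon)$ is bounded by a number that depends only on $\varepsilon,M,\nu,r,\alpha,\beta$.*

*Proof.* By (2.1), $\|P\|\le M^2\|Q\|/2$, so the bound on $Z$ implies $\|Q\|_F\ge1/c$. As before, $\gamma\lambda_0\ge1/c$.

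If $k\ge1$ and $\rho_k>\varepsilon$, then (3.4) gives $\sum_{j=1}^{k-1}\lambda_j\le\alpha^{-1}\ln(2/\varepsilon)$. Since $1-\lambda/2\ge e^{-\lambda}$ on $[0,1]$, Lemma 6 and (2.5) yield (5.2) with $h=c(2/\varepsilon)^{1/\alpha}$. By Lemma 12 and (3.5), $\lambda_k$ has a positive lower bound that depends only on the listed quantities. The claim follows from (3.4). □

**Remark 15** Neither (b) nor (c) can be omitted from Theorem 13. The system in Theorem 9(ii) has $|CT(s)B|=1/|s+1|$, so it satisfies (a) and (c), yet its iteration count is unbounded.

Now fix a system as in Theorem 8 with $CBu=0$ and $PBu\ne0$ for some $u$, and let constants depend on the system. By (4.2) and (2.5),

$$4^{-k}\gamma^2|Zu|^2/c\le1+\gamma^2\big(|CTBu|^2+\|R_k\|\,|TBu|^2\big)\qquad(k\ge1).$$

Divide by $\gamma^2$ and let $\gamma\to\infty$. Then multiply by $|s|^2$ and let $s\to\infty$. This gives $\liminf_{\gamma\to\infty}\rho_k\ge4^{-k}/c$, so no superlinear rate holds uniformly in $\gamma$.

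## 6 ADI Method

We now compute $\widetilde Y_{k+1}$ by the low-rank ADI method, started from zero and stopped once (3.1) holds. For real shifts $\kappa_1,\dots,\kappa_J<0$ used cyclically, the residual after $j$ cycles is [3, (4.4)]

$$L=\varphi(A_k^T)^j\,(Q+K_kK_k^T)\,\varphi(A_k)^j,\qquad\varphi(z)=\prod_{\ell=1}^J\frac{z-\kappa_\ell}{z+\kappa_\ell}. \tag{6.1}$$

The spectrum of $A_k$ extends to a distance of order $\gamma$ from the origin. Covering this range geometrically would take about $\log\gamma$ shifts. However, the spectrum has a gap, and one shift suffices for everything beyond it. Let $J\ge2$ be the smallest integer with $a:=2^{J-2}\ge\|A\|$, and use the $J$ shifts

$$-1,\;-2,\;-4,\;\dots,\;-a\qquad\text{and}\qquad-\gamma. \tag{6.2}$$

**Theorem 16** *Under the hypotheses of Theorem 13, let $\bar\eta>0$ and $\eta_k=\min\{\bar\eta,\rho_k\}$. With the shifts (6.2), every inner iteration terminates. For all $\gamma\ge1$, the total number of ADI steps needed to reach $\rho_k\le\varepsilon$ is at most*

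$$c\,J\ln(J)\ln(1/\varepsilon).$$

*Proof.* Suppose that the first $k$ Newton steps have been completed. Then (5.3) holds for $A_k$: for $k=0$ by assumption, and for $k\ge1$ by the proof of Theorem 13. For $\theta\in(0,\pi/2)$ and $b\ge2$, define

$$\Omega=\big\{z:\ |\arg(-z)|<\theta,\ \ |z|\in(1/b,\,ba)\cup(\gamma/b,\,b\gamma)\big\}.$$

We claim that, for suitable constants $\theta$ and $b$, the spectrum of $A_k$ lies in $\Omega$ and

$$\|T_k(z)\|\le c/|z|\qquad(z\notin\Omega,\ z\ne0). \tag{6.3}$$

By (5.3) and Neumann series centered on the imaginary axis, the bound holds for $|\arg(-z)|\ge\theta$ if $\theta$ is close to $\pi/2$. For the same reason it holds for $|z|\le1/b$ if $b$ is large. Since $\|A_k\|\le a+c\gamma$, it also holds for $|z|\ge b\max\{a,\gamma\}$.

It remains to treat $ba\le|z|\le\gamma/b$. There $\|T(z)\|\le2/|z|$, which settles $k=0$. For $k\ge1$,

$$\frac z\gamma W_k(z)=\Sigma_k+\frac z\gamma I+K_k^TT(z)AB,$$

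and the last two terms have norm at most $c/b$. This range of $z$ is empty unless $\gamma\ge b^2$. If $b^2\ge4h$, Lemma 12 therefore gives $\Sigma_k\succeq I/(20h)$. For large $b$ we obtain $\|W_k(z)^{-1}\|\le c|z|/\gamma$. By (2.4), $\|H_k(z)\|\le c$, and (6.3) follows.

Every $z\in\overline\Omega$ has a shift $\kappa$ with $t=|z/\kappa|\in[1/b,b]$. For this shift,

$$\Big|\frac{z-\kappa}{z+\kappa}\Big|^2\le\frac{1+t^2-2t\cos\theta}{1+t^2+2t\cos\theta}\le\vartheta^2<1,$$

where $\vartheta$ depends only on $b$ and $\theta$. The other factors of $\varphi$ have modulus at most one. Since $\int_{\partial\Omega}|dz|/|z|\le cJ$, Cauchy's formula and (6.3) give $\|\varphi(A_k)^j\|\le cJ\vartheta^j$. By (6.1), $\|L\|_F\le cJ^2\vartheta^{2j}$.

The tolerance in (3.1) is at least $\rho_k^2/c$. It is therefore reached within $c(\ln J+\ln(4/\rho_k))$ cycles. By induction on $k$, all inner iterations terminate.

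For $k<N=N(\gamma,\varepsilon)$ we have $0<\ln(4/\rho_k)\le\ln(4/\varepsilon)$. By Theorem 13(ii), these numbers grow at least by the factor $3/2$ per step from a bounded index on. Their sum is thus at most $c\ln(1/\varepsilon)$. The total number of ADI steps is at most $cJ(N\ln J+\ln(1/\varepsilon))$, and the bound on $N$ completes the proof. □

## 7 Conclusions

For stable systems and a zero initial guess, the line search changes how the Kleinman–Newton method depends on the output weight. With exact solves, it replaces a count of at least $\log_2\gamma-O(1)$ by a bounded one whenever $CPB\ne0$. The scaled start (3.7) achieves this in the remaining cases at the cost of two norm evaluations. Under Assumption 10 and with small forcing parameters, the inexact method has a Newton count independent of the weight and the dimension, and an ADI count independent of the weight.

These results agree with the trends reported in [3], but they do not predict the individual counts. We have not verified Assumption 10 for those examples, they use other shifts and forcing bounds, and our constants are not optimized. Two questions remain open. The first is whether the bound $\log_3\ln\gamma+O(1)$ holds for several inputs when $CPB=0$. The second is whether the rate $c/k$ in Theorem 8 can be improved without further assumptions.
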